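# Slice Rank Governs In-Context Operator Learning with Scalar Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishra, Patel and Tewari showed that continuum transformers can run gradient descent in an operator RKHS. Their attention weights are operators, whereas the usual attention weights between function-valued tokens are numbers. We ask what is lost with numbers. For every Gaussian prior on linear operators, we bound the risk of scalar attention from below by the squared Hilbert–Schmidt distance from the prior's tensor to the tensors of low slice rank. The bound holds at every depth, with infinite-dimensional tokens and arbitrarily computed real scores. If the operator is revealed in the prompt, the bound is attained for every prior, up to a logarithm of the depth in the rank. We then find the optimal rates for learning a Fourier multiplier from inputs with spectrum $k^{-\alpha}$. With $h$ heads, $m$ layers and $n$ examples, the best scalar risk has order $(hmn)^{1-\alpha}$ with the usual mask and $(hmn^2\log m)^{1-\alpha}$ without it. One operator-valued head achieves $e^{-c\min(m,n)}$.

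## 1 Introduction

Transformers with function-valued tokens [2] can learn a solution operator from input–output pairs placed in the prompt. Mishra, Patel and Tewari [1] explain this by extending the gradient descent constructions of [3, 4] to operator-valued kernels. To do so, they let each attention weight be a bounded operator. They set scalar weights aside because these do not fit the RKHS analysis.

This leaves open whether the two architectures differ in power. For a separable kernel $k(f,f')S$ they do not, since the fixed operator $S$ can be moved into the value map. All experiments in [1] use such kernels. For other kernels, a deep scalar transformer might still imitate operator weights: it composes exponentially many products of value operators, and its tokens have unlimited room.

We determine how far this imitation can go. Our contributions are as follows.

- A lower bound on the risk of scalar attention for every Gaussian prior on linear operators, with absolute constants (Theorem 3.1).
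- A converse for every prior when the operator is revealed (Theorem 3.2).
- Matching upper and lower rates for Fourier multipliers learned from examples. They separate operator-valued from scalar attention exponentially, and show that the mask costs a factor $n\log m$ in the number of frequencies learned (Theorem 3.3).

## 2 Background

### 2.1 Operator-Valued Attention

Let $\mathcal X$ be a real separable Hilbert space. A prompt consists of examples $(f^{(i)},u^{(i)})_{i\le n}$ and a query $f=f^{(n+1)}$, whose label slot starts at zero. Given a kernel $\kappa:\mathcal X\times\mathcal X\to\mathcal L(\mathcal X)$, layer $\ell$ of the construction in [1] updates all $n+1$ label slots by

$$u^{(i)}\leftarrow u^{(i)}-r_\ell\sum_{j\le n}\kappa(f^{(i)},f^{(j)})\,u^{(j)}.\tag{1}$$

The prediction is the negative of the query's slot. By [1, Theorem 3.1], each layer is one gradient step in the RKHS of $\kappa$.

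### 2.2 Slice Rank

A *slice* is a square-summable 3-tensor of the form $a_jB_{kl}$, $a_kB_{jl}$ or $a_lB_{jk}$. The slice rank of a tensor is the least number of slices that sum to it [6]. We define the *slice width*

$$s_N(T)=\inf\{\|T-S\|_{\rm HS}: S\text{ has slice rank at most }N\}.$$

For a matrix $A$, write $\tau_k(A)=\sum_{i>k}\sigma_i(A)^2$ for its squared Hilbert–Schmidt distance to rank $k$. The letters $c,C$ denote positive constants. They are absolute, except in Theorem 3.3 and its proof.

## 3 Theoretical Characterization

### 3.1 In-Context Learning Model

**Tasks.** The inputs are independent draws from $\mathcal N(0,\Sigma)$. Here $\Sigma e_k=\lambda_ke_k$ for an orthonormal basis $(e_k)$, and $\lambda_1\ge\lambda_2\ge\dots>0$ is summable. Write $f^{(i)}=\sum_k\sqrt{\lambda_k}\,x^{(i)}_ke_k$ and $x=x^{(n+1)}$. The labels are $u^{(i)}=Gf^{(i)}$, where

$$Gf=\sum_jg_jG_jf .$$

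The $g_j$ are standard Gaussians, independent of each other and of the inputs. The $G_j$ are fixed linear operators with $\sup_{\|f\|\le1}\sum_j\|G_jf\|^2<\infty$. In the terminology of [1], the labels are $\kappa$-Gaussian with $\kappa(f,f')v=\sum_j\langle G_jf',v\rangle G_jf$.

The *tensor of the prior* is $T_{jkl}=\sqrt{\lambda_k}\langle G_je_k,e_l\rangle$. It is square-summable, and $Gf=T(g,x)$. The risk of a predictor $\hat u$ is $\mathbb E\|\hat u-Gf\|^2$.

**Scalar transformers.** Tokens lie in any Hilbert space. The initial token $z_i^0$ is a bounded linear image of the $i$th pair, plus a positional encoding. For $\ell=1,\dots,m$,

$$z_i^\ell=W_\ell z_i^{\ell-1}+\sum_{a=1}^h\sum_{j=1}^{n+1}\theta^{\ell a}_{ij}\,V_{\ell a}z_j^{\ell-1}.\tag{2}$$

The prediction is a bounded linear image of $z^m_{n+1}$. The $W_\ell$ and $V_{\ell a}$ are fixed bounded operators. The real *scores* $\theta^{\ell a}_{ij}$ are **arbitrary measurable functions of the prompt**.

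This model includes softmax attention and the scalar alternative mentioned in [1]. With diagonal scores, it also includes token normalization and feed-forward blocks with $h$ scalar neurons. We single out two subclasses.

- A transformer is *masked* if, for $i\le n$, the scores $\theta^{\ell a}_{ij}$ do not depend on the query and $\theta^{\ell a}_{i,n+1}=0$.
- It is *dot-product* if every score not removed by a mask has the form $\langle Q_{\ell a}z_i^{\ell-1},K_{\ell a}z_j^{\ell-1}\rangle$, with fixed bounded $Q_{\ell a},K_{\ell a}$.

### 3.2 Slice Width Bounds the Risk of Scalar Attention

A single real score can encode the whole prompt, so counting bits gives no bound. We use instead the fact that the output is a polynomial of degree at most $m$ in the scores.

The proof has two parts. A dimension-free small-ball inequality (Appendix A) shows that an accurate transformer forces $G\Sigma^{1/2}$ to be close to a fixed polynomial family of operators, up to low rank. We then show that a Gaussian operator with this property has small slice width (Appendix B). Appendix C combines the two.

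**Theorem 3.1.** *For every prior as above and all $h,m,n\ge1$, every scalar transformer satisfies*

$$\mathbb E\|\hat u-Gf\|^2\ge c\,s_{CN}(T)^2,\qquad N=hmn^2\log(2m).$$

*For masked transformers one may take $N=hm(n+\log(2m))$. Both bounds remain valid if arbitrary functions of $g$ and the examples are added to the first $n$ initial tokens.*

### 3.3 Slice Width Is Attained When the Operator Is Known

By the last sentence of Theorem 3.1, scalar attention has difficulty *applying* $G$ even when it is told $G$. Slice width measures this difficulty for every prior. The proof, in Appendix D, shows that one unmasked head can evaluate $(n+1)^2$ unrelated quadratic forms in a single layer.

**Theorem 3.2.** *Let $m\ge C\log(2n)$. Suppose the first token may also carry any finite number of the coefficients $g_j$. Then the infimum of the risk over dot-product transformers is at most $s_{hmn^2/2}(T)^2$.*

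### 3.4 Operator-Valued Attention Is Exponentially More Efficient

We now return to prompts that contain only examples, and take $Ge_k=g_ke_k$. In the cosine basis, $G$ is a convolution with an unknown even kernel, like the linear part of a Fourier neural operator layer. One example determines $G$ almost surely, so the Bayes risk is zero and all error is due to the architecture. Write $f_k=\langle f,e_k\rangle$. The proof of the following theorem is in Appendix E.

**Theorem 3.3.** *Let $Ge_k=g_ke_k$. Then $s_N(T)^2=\sum_{k>N}\lambda_k$ for every integer $N\ge1$. Suppose further that $\lambda_k\asymp k^{-\alpha}$ with $\alpha>1$, and that*

$$n\ge C_0\log(2hmn),\qquad m\ge C_0\log^4(2hmn).$$

*Here $C_0$ and all constants below depend only on $\alpha$ and the constants in $\lambda_k\asymp k^{-\alpha}$.*

1. *Construction (1), with the whitened kernel $\kappa_d(f,f')=\operatorname{diag}(\lambda_k^{-1}f_kf'_k)_{k\le d}$, suitable step sizes and $d$ large, has risk at most $Ce^{-c\min(m,n)}$.*
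2. *The optimal risk of masked scalar transformers is $\asymp(hmn)^{1-\alpha}$. This rate is attained by dot-product attention whose weight operators are Fourier multipliers.*
3. *The optimal risk of all scalar transformers is $\asymp(hmn^2\log m)^{1-\alpha}$. Dot-product attention attains risk at most $C(hmn^2)^{1-\alpha}$.*

Thus operator gradient descent reaches risk $\varepsilon$ with one head and $m,n=O(\log(1/\varepsilon))$. Scalar attention needs $hmn^2\log(2m)\ge c\,\varepsilon^{-1/(\alpha-1)}$.

With the general operator weights allowed in [1], even $h=m=n=1$ suffices. Apply the bounded weight $\operatorname{diag}\big(f_kf^{(1)}_k/((f_k^{(1)})^2+\rho)\big)$ to $u^{(1)}$. By dominated convergence, the risk tends to zero as $\rho\downarrow0$.

## 4 Related Works

The operator-valued model and construction (1) come from [1]. The head used in Theorem 3.3(2) is a preconditioned form of the gradient step in [4], run on blocks of frequencies. Cole et al. [7] study generalization for one-layer linear transformers on linear systems and operators. Young [8] gives depth bounds for Gaussian process prediction in terms of a condition number. Channel-dependent attention weights are also used in practice [5]. We know of no earlier approximation rates that separate them from deep scalar attention.

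The communication bounds of Sanford, Hsu and Telgarsky [9], and the constant-depth decoder bounds of Chen, Peng and Wu [10], involve embedding dimension and precision. They give no information for function-valued tokens. The infinite-precision and head-count bounds in [11, 12, 13] concern one attention layer. Theorem 3.1 allows any depth, dimension and precision, and needs no mask. Several of those works allow more general feed-forward blocks than we do.

Cohen and Moshkovitz [14] bound exact slice rank by geometric rank, using tangent spaces to determinantal varieties. Proposition B.3 is an approximate statement in that spirit. The auxiliary Lemma B.2 is a Hilbert–Schmidt form of a fact going back to Flanders [15]. Lemma A.1 is related to Kane's strong anticoncentration [16], which compares Gaussian polynomials with their derivatives. Our version allows implicitly defined variables and captures the full singular-value tail up to a constant factor. Lower bounds from parameter counts and degrees go back to Warren [17]. Lemma B.1 is the sketching argument of [18].

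## 5 Discussion

Operator-valued weights are more than an analytical convenience. For priors with slowly decaying slice width, scalar attention needs polynomial size to reach a given accuracy, however its scores are computed.

Three limits of these results should be noted. First, model (2), like the model in [1], has no nonlinearity acting pointwise in space. Such layers, and attention over a continuum of positions [2], fall outside our lower bound. Second, Theorem 3.1 bounds total risk, so it is informative when its bound exceeds the Bayes risk. Third, we attain the factor $\log m$ in Theorem 3.3(3) with unrestricted scores. We do not know whether dot-product or softmax scores can attain it.

## A Uniform Small-Ball Inequality

In Appendices A and B, all spaces are finite-dimensional. Gaussian vectors and matrices have independent standard entries.

We use the bihomogeneous Bézout bound [19]. Consider $\nu$ polynomial equations in $\nu$ unknowns, each of degree at most $a$ in the first $p$ unknowns and at most $b$ in the others. They have at most $\binom\nu p a^pb^{\nu-p}$ nonsingular solutions.

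Let $x\in\mathbb R^d$ and $\xi=(\theta,\eta)\in\mathbb R^p\times\mathbb R^q$. Let $\Phi(x,\xi)\in\mathbb R^{p+q}$ and $R(x,\xi)\in\mathbb R^{d'}$ be polynomial maps of degree at most $2m$ in $\theta$ and at most $4$ in $(x,\eta)$. Call $\xi$ a *regular root* at $x$ if $\Phi(x,\xi)=0$ and $\partial_\xi\Phi(x,\xi)$ is invertible.

**Lemma A.1.** *There is an absolute constant $L$ with the following property. Let $x$ be Gaussian, let $k\ge q+p\log_2(2m)$ be a positive integer, and let $\varepsilon,D>0$. Then*

$$\mathbb P\big(\text{some regular root at }x\text{ has }\|R\|^2\le\varepsilon\text{ and }\tau_{2k}(\partial_xR)\ge D\big)\le(L\varepsilon/D)^{k/2}.$$

*Proof.* Let $\Omega$ be this event, a semialgebraic set. On $\Omega$, choose a witnessing root $\xi(x)$ semialgebraically. The derivative of $R$ along the local branch of roots is

$$J=\partial_xR-\partial_\xi R\,(\partial_\xi\Phi)^{-1}\partial_x\Phi .$$

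The second term has rank at most $p+q\le k$. Hence $\tau_k(J)\ge D$ at the chosen root.

*An upper bound from Bézout.* Take independent Gaussian matrices $\Gamma\in\mathbb R^{d\times(k+1)}$ and $\Lambda\in\mathbb R^{k\times d'}$. The set

$$\mathcal M=\{(y,\xi):y\in\mathbb S^k,\ \xi\text{ is a regular root at }\Gamma y\}$$

is a $k$-manifold whose projection to $\mathbb S^k$ is a local diffeomorphism. Give it the pulled-back metric, and define $F(y,\xi)=\Lambda R(\Gamma y,\xi)$.

A point of $F^{-1}(v)$ at which $dF$ is invertible is a nonsingular solution of the system $\|y\|^2=1$, $\Phi=0$, $\Lambda R=v$. This system has $k+1+p+q\le3k$ equations. So there are at most $2^{3k}(2m)^p4^{3k}\le2^{10k}$ such points. With $\omega_k$ the volume of the unit ball, the area formula gives

$$\int_{\mathcal M}\mathbf 1_{\|F\|^2\le32k\varepsilon}\,|\det dF|\le2^{10k}\omega_k(32k\varepsilon)^{k/2}.$$

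Keep only the points $(y,\xi(\Gamma y))$ with $\Gamma y\in\Omega$, and take expectations. For fixed $y$, the vector $\Gamma y$ and the restriction $\Gamma'=\Gamma|_{y^\perp}$ are independent Gaussians. The area of $\mathbb S^k$ is at least $\omega_k$. Therefore

$$\mathbb E\big[\mathbf 1_\Omega(x)\,\mathbf 1_{\|\Lambda R\|^2\le32k\varepsilon}\,|\det(\Lambda J\Gamma')|\big]\le2^{10k}(32k\varepsilon)^{k/2},\tag{3}$$

where $x,\Lambda,\Gamma'$ are independent.

*A lower bound on the determinant.* Fix $x\in\Omega$ and put $Z=\det(\Lambda J\Gamma')$. Rotation invariance and Cauchy–Binet give

$$\mathbb EZ^2=k!\sum_{i_1,\dots,i_k\text{ distinct}}\sigma_{i_1}(J)^2\cdots\sigma_{i_k}(J)^2\ge k!\,D^k\ge(kD/e)^k.$$

The first inequality holds because the sum over each index, given the previous ones, is at least $\tau_k(J)$.

Since $Z$ has degree $2k$, Gaussian hypercontractivity gives $\mathbb EZ^4\le81^k(\mathbb EZ^2)^2$. By Paley–Zygmund, $Z^2\ge\frac12(kD/e)^k$ with probability at least $81^{-k}/4$. Also,

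$$\mathbb P(\|\Lambda R\|^2>32k\varepsilon)\le\mathbb P(\chi_k^2>32k)\le2^{k/2}e^{-8k}\le81^{-k}/8 .$$

The left side of (3) is thus at least $\mathbb P(\Omega)\,81^{-k}(kD/e)^{k/2}/(8\sqrt2)$. Rearranging proves the lemma. ∎

**Regularized minimizers.** We obtain regular roots as follows. Suppose $R$ has degree at most $m$ in $\theta$ and at most $2$ in $(x,\eta)$. For $\rho>0$ and an independent Gaussian vector $\zeta$, put

$$\phi_\rho(\xi)=\|R(x,\xi)\|^2+\rho\|\xi-\zeta\|^2,\qquad\Phi=\nabla_\xi\phi_\rho.\tag{4}$$

Then $\Phi$ has the degrees required above. A minimizer exists and can be chosen semialgebraically. The roots of $\Phi$ are the preimages of $\zeta$ under $\xi\mapsto\xi+\nabla_\xi\|R\|^2/(2\rho)$. By Sard's theorem and Fubini, almost surely all of them are regular. Finally, $\min\phi_\rho\downarrow\inf_\xi\|R\|^2$ as $\rho\downarrow0$.

## B Slice Width of Gaussian Operators

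**Lemma B.1.** *Let $A$ be a matrix, $K\ge1$ and $\varepsilon\ge0$. Let $x$ and $X$ be independent and Gaussian, where $X$ has $2K+1$ columns. Then*

$$\mathbb E\min_y\big(\|A(x+Xy)\|^2+\varepsilon\|y\|^2\big)\le2\tau_K(A)+\varepsilon .$$

*Proof.* Let $V$ contain the top $K'$ right singular vectors of $A$, where $K'$ is the smaller of $K$ and the number of columns of $A$. Take $y=-(V^\top X)^\dagger V^\top x$. The inverse Wishart mean gives $\mathbb E\|y\|^2=K'/(2K-K')\le1$.

Put $A'=A(I-VV^\top)$. Since $V^\top(x+Xy)=0$, we have $A(x+Xy)=A'x+A'Xy$. The pair $(A'x,A'X)$ is independent of $y$. Hence the expected squared norm is $\tau_K(A)(1+\mathbb E\|y\|^2)$. ∎

**Lemma B.2.** *Let $T$ be a real tensor, $x$ Gaussian, $K\ge1$ and $\varepsilon>0$. If $\mathbb E\,\tau_K(T(\cdot,x))\le\varepsilon$, then $s_{48K}(T)^2\le24\varepsilon$.*

*Proof.* Rescale so that $\varepsilon=K$, and write $T(\cdot,x)=\sum_jx_jT_j$. Let $z=(x+ix')/\sqrt2$, with $x'$ an independent copy of $x$, and let $M=\sum_jz_jT_j$. Approximating real and imaginary parts separately gives $\mathbb E\tau_{2K}(M)\le K$. Set

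$$U=(I+MM^*)^{-1},\qquad V=(I+M^*M)^{-1},\qquad\delta=\operatorname{tr}(M^*MV).$$

Since $\delta=\sum_i\sigma_i^2/(1+\sigma_i^2)\le2K+\tau_{2K}(M)$, we have $\mathbb E\delta\le3K$.

Complex Gaussian integration by parts states that $\mathbb E[\bar z_jF]=\mathbb E[\partial_{z_j}F]$. Here $\partial_{z_j}(MV)=(I-MVM^*)T_jV=UT_jV$. Consequently,

$$\mathbb E\delta=\sum_j\mathbb E\big[\bar z_j\operatorname{tr}(T_j^*MV)\big]=\mathbb E\sum_j\operatorname{tr}(T_j^*UT_jV).$$

Let $P$ and $Q$ project onto the left and right singular directions of $M$ with $\sigma_i>1$. Their common rank $r$ is at most $2\delta$. Moreover, $U\succeq P^\perp/2$ and $V\succeq Q^\perp/2$. With $H=\sum_j\|P^\perp T_jQ^\perp\|_{\rm HS}^2$, we obtain $\mathbb Er\le6K$ and $\mathbb EH\le12K$.

Some realization has $r/(6K)+H/(12K)\le2$, and so $r\le12K$ and $H\le24K$. Enlarge the ranges of $P$ and $Q$ to the spans of their real and imaginary parts. The new projections are real, each has rank at most $24K$, and $H$ does not increase. The tensor $(T_j-P^\perp T_jQ^\perp)_j$ then has slice rank at most $48K$, and its squared distance to $T$ is $H$. ∎

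**Proposition B.3.** *Let $T$ be a real tensor and $g$ Gaussian. Let $B(\theta)$ be a matrix polynomial of degree at most $m$ in $\theta\in\mathbb R^p$. For every positive integer $K\ge p\log_2(2m)$,*

$$s_{CK}(T)^2\le C\,\mathbb E\inf_\theta\tau_K\big(T(g,\cdot)-B(\theta)\big).$$

*Proof.* Write $A(g,\theta)=T(g,\cdot)-B(\theta)$, and let $\varepsilon$ be any number larger than the expectation on the right. We use two independent sketches. They replace the high-degree condition "close to low rank" by equations of bounded degree in $g$.

*Step 1: selecting $\theta$.* Take Gaussians $x_1,X_1$, where $X_1$ has $2K+1$ columns, and set

$$R_1=A(g,\theta)(x_1+X_1y_1).$$

Lemma B.1 gives $\mathbb E\inf_{\theta,y_1}\|R_1\|^2<2\varepsilon$. Let $(\hat\theta,\hat y_1)$ minimize (4) for $R_1$, and let $\Phi_1$ be the corresponding gradient. By dominated convergence, we can fix $\rho$ so that $\mathbb E\|R_1\|^2\le2\varepsilon$ at this minimizer. Put $\hat A=A(g,\hat\theta)$.

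Markov's inequality gives $\mathbb P(\|R_1\|^2>8\varepsilon)\le1/4$. Apply Lemma A.1 in the variable $x_1$, with $g,X_1,\zeta$ fixed, $\eta=y_1$ and $k=4K$. Since $\partial_{x_1}R_1=A$, it gives

$$\mathbb P\big(\|R_1\|^2\le8\varepsilon,\ \tau_{8K}(\hat A)\ge16L\varepsilon\big)\le2^{-2K}\le1/4.$$

Hence $\tau_{8K}(\hat A)\le16L\varepsilon$ with probability at least $1/2$.

*Step 2: a Gaussian vector near the kernel of $\hat A$.* Take fresh Gaussians $x_2,X_2$, where $X_2$ has $16K+1$ columns, and set

$$R_2=A(g,\theta)(x_2+X_2y_2),\qquad\Phi_2=\nabla_{y_2}\big(\|R_2\|^2+\varepsilon\|y_2\|^2\big).$$

At $\theta=\hat\theta$, the unique root $\hat y_2$ of $\Phi_2$ is linear in $x_2$. So $x_2+X_2\hat y_2=\Pi x_2$, where $\operatorname{rank}(I-\Pi)\le17K$ and $(\hat A,\Pi)$ is independent of $x_2$.

Put $\varepsilon'=(64L+2)\varepsilon$. By Step 1, Lemma B.1 and Markov's inequality, the event

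$$\mathcal E=\{\|\hat A\Pi\|_{\rm HS}^2\le\varepsilon'\}$$

has probability at least $1/4$. It does not involve $x_2$.

*Step 3: differentiating in $g$.* Fix $x_1,X_1,\zeta,x_2,X_2$. We apply Lemma A.1 in the variable $g$, with $R=R_2$, $\Phi=(\Phi_1,\Phi_2)$ and $\eta=(y_1,y_2)$. The degrees are at most $2m$ in $\theta$ and at most $4$ in $(g,\eta)$. Since $q=18K+2$, we may take $k=21K$.

The Jacobian of $\Phi$ in $((\theta,y_1),y_2)$ is block triangular. At $(\hat\theta,\hat y_1,\hat y_2)$, its first block is almost surely invertible and its second is positive definite. So this point is almost surely a regular root. There,

$$R_2=\hat A\Pi x_2,\qquad\partial_gR_2=T(\cdot,\Pi x_2).$$

Let $Y=\tau_{42K}(T(\cdot,\Pi x_2))$. Every fixed matrix $M$ satisfies $\mathbb E\|Mx_2\|^6\le15\|M\|_{\rm HS}^6$. For $t\ge1$, this and Lemma A.1 give

$$\mathbb P(\mathcal E,\ Y\ge Lt^2\varepsilon')\le\mathbb P(\mathcal E,\ \|R_2\|^2>t\varepsilon')+t^{-21K/2}\le16t^{-3}.$$

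Integrating yields $\mathbb E[Y\mathbf 1_{\mathcal E}]\le33L\varepsilon'$. Hence some realization of $\Pi$ satisfies

$$\mathbb E_{x_2}\,\tau_{42K}(T(\cdot,\Pi x_2))\le132L\varepsilon'.$$

By Lemma B.2, the tensor $T(\cdot,\Pi\,\cdot)$ is within squared distance $C\varepsilon$ of slice rank $CK$. It differs from $T$ by at most $17K$ slices. Letting $\varepsilon$ decrease to the expectation completes the proof. ∎

## C Lower Bound Proof

We prove Theorem 3.1. Fix $d$, and let $T^d$ be the restriction of $T$ to indices at most $d$. Condition on $f^{(1)},\dots,f^{(n)}$ and on $g_j,x_j$ for $j>d$. From now on, $g$ and $x$ denote the remaining Gaussian vectors in $\mathbb R^d$. The first $d$ coordinates of the target have the form $T^d(g,x)+B_0x+w_0(g)$, with $B_0$ fixed.

*General transformers.* Treat all $p=hm(n+1)^2$ scores as free variables $\theta$, and set $q=0$. By (2), the output is linear in the initial tokens, with coefficients of degree at most $m$ in $\theta$. Only the query token depends on $x$, and it does not depend on $g$.

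*Masked transformers.* At every layer, the first $n$ tokens do not depend on $x$. Treat only the query's scores as free variables. Let $\theta$ consist of its $p=hm$ scores on itself, and $\eta$ of its $q=hmn$ other scores. Then

$$z^\ell_{n+1}=\Big(W_\ell+\sum_a\theta^{\ell a}V_{\ell a}\Big)z_{n+1}^{\ell-1}+\sum_a\sum_{j\le n}\eta_j^{\ell a}V_{\ell a}z_j^{\ell-1}.$$

In both cases, the first $d$ coordinates of the error are

$$R=\big(T^d(g,\cdot)-B(\theta)\big)x-w_g(\theta,\eta).$$

The matrix polynomial $B$ has degree at most $m$ and does not depend on $g$. For each $g$, the map $w_g$ has degree at most $m$ in $\theta$ and at most $1$ in $\eta$. However the scores are computed, the loss is at least $\inf_{\theta,\eta}\|R\|^2$.

Let $k=\lceil q+p\log_2(2m)\rceil$ and $\Delta(g)=\inf_\theta\tau_{2k}(T^d(g,\cdot)-B(\theta))$. Fix $g$ with $\Delta(g)>0$. Lemma A.1, applied to (4), gives

$$\mathbb P\big(\min\phi_\rho<\Delta(g)/(4L)\big)\le4^{-k/2}\le1/2 .$$

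Letting $\rho\downarrow0$, we obtain $\mathbb E_x\inf\|R\|^2\ge\Delta(g)/(8L)$. Average over $g$ and apply Proposition B.3 with $K=2k$. The conditional risk is at least $c\,s_{Ck}(T^d)^2$, and hence so is the risk.

Finally, $s_{Ck}(T^d)\ge s_{Ck}(T)-\|T-T^d\|_{\rm HS}$. Let $d\to\infty$, and note that $k\le CN$ in each case. We used nothing about the first $n$ initial tokens except that they do not depend on the query, so the last assertion also follows. ∎

## D Known-Operator Proof

Put $\beta=\lceil\log_2(n+1)\rceil$. We keep a one-hot positional encoding in a separate register of each token, so dot products can produce any fixed score matrix. The maps $W_\ell$ preserve or erase registers as needed.

*Tagging.* On a chosen register, take $Wz=z\otimes b_0$ and $Vz=z\otimes(b_1-b_0)$, where $b_0,b_1$ are orthonormal. Use diagonal scores, with $\theta_{ii}$ equal to one binary digit of $i-1$. This layer appends that digit to the register. After $\beta$ layers, $z_i$ has become $z_i\otimes\pi_i$, where the $\pi_i$ are orthonormal.

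One more layer with all scores equal to $1$ gives every token $\sum_iz_i\otimes\pi_i$. We call these $\beta+1$ layers a *gather*.

**Lemma D.1.** *Suppose every token holds the same finite-dimensional vector $y$. In $t+2\beta+1$ layers, every token can obtain $y\otimes\vartheta$, where $\vartheta\in\mathbb R^{th(n+1)^2}$. With general scores, $\vartheta$ may be any measurable function of the prompt. With dot-product scores, its entries may be any prescribed quadratic forms in $y$.*

*Proof.* Tag, so that token $i$ holds $y\otimes\pi_i$. Choose orthonormal vectors $v_{\ell a}$. During the next $t$ layers, let head $a$ of layer $\ell$ add $\sum_j\theta^{\ell a}_{ij}\,y\otimes\pi_j\otimes v_{\ell a}$ to a second register of token $i$. Gathering that register gives

$$y\otimes\sum_{i,j,\ell,a}\theta_{ij}^{\ell a}\,\pi_j\otimes v_{\ell a}\otimes\pi_i .$$

For dot products, a query–key operator $B$ with blocks $B_{ij}$ has $\langle y\otimes\pi_i,B(y\otimes\pi_j)\rangle=\langle y,B_{ij}y\rangle$. The blocks can be chosen independently. ∎

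*Proof of Theorem 3.2.* Truncation does not increase slice rank. It therefore suffices to realize every finitely supported tensor $S$ of slice rank at most $hmn^2/2$.

Gather $y=(1,g_{\le d},x_{\le d})$, with $d$ large enough to contain the support. Each slice contributes a term $\langle a,g\rangle Bx$, $\langle a,x\rangle Bg$ or $\langle g,Bx\rangle a$. Each such term is a quadratic form in $y$ times a linear image of $y$. Lemma D.1 with $t=\lceil m/2\rceil$, followed by a linear readout, therefore computes $S(g,x)$. This uses $t+3\beta+2\le m$ layers, and the risk is $\|T-S\|^2_{\rm HS}$. ∎

## E Fourier Multiplier Proof

We prove Theorem 3.3.

### E.1 Slice Width and Lower Bounds

Here $T=\sum_k\sqrt{\lambda_k}\,e_k^{\otimes3}$. Keeping $N$ terms shows that $s_N(T)^2\le\sum_{k>N}\lambda_k$.

For the reverse inequality, let $T'$ be the diagonal tensor with squared entries $\min(\lambda_k,\lambda_N)$. It is obtained from $T$ by a contraction in one mode, so $s_N(T')\le s_N(T)$.

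Let $S$ be a sum of $N$ slices. Let $P_1,P_2,P_3$ project, in the respective modes, onto the spans of the vectors $a$ of these slices. These three spans have total dimension at most $N$. The projections commute, so $P_1^\perp P_2^\perp P_3^\perp\succeq I-P_1-P_2-P_3$. This product annihilates $S$, and hence

$$\|T'-S\|_{\rm HS}^2\ge\|T'\|_{\rm HS}^2-\sum_{i=1}^3\|P_iT'\|_{\rm HS}^2\ge\|T'\|_{\rm HS}^2-N\lambda_N=\sum_{k>N}\lambda_k.$$

Theorem 3.1 now gives both lower bounds. In the masked case we use $\log(2m)\le n$.

### E.2 Operator-Valued and Masked Attention

Let $S=XX^\top/n$, where $X$ is a $b\times n$ Gaussian matrix. There is an absolute $\gamma>0$ such that

$$\mathbb E\|I-S\|_{\rm op}^{2t}\le2^{-t}\qquad(1\le b,t\le\gamma n).\tag{5}$$

To see this, put $Z=\max_i|\sigma_i(X)/\sqrt n-1|$. By [20, Corollary 5.35], $\mathbb P(\sqrt nZ>\sqrt b+s)\le2e^{-s^2/2}$. Hence $\|Z\|_{L^{4t}}\le C\sqrt\gamma$. Since $\|I-S\|_{\rm op}\le2Z+Z^2$, (5) follows for small $\gamma$.

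Fix a block $\mathcal I$ of $b$ frequencies, and consider the update

$$u_{\mathcal I}^{(i)}\leftarrow u_{\mathcal I}^{(i)}-\frac1n\sum_{j\le n}\langle x_{\mathcal I}^{(i)},x_{\mathcal I}^{(j)}\rangle\,u_{\mathcal I}^{(j)}.\tag{6}$$

This is one masked dot-product head whose weight operators are Fourier multipliers. Let $D=\operatorname{diag}(\sqrt{\lambda_k}g_k)_{k\in\mathcal I}$, and let $S=\frac1n\sum_{j\le n}x^{(j)}_{\mathcal I}(x^{(j)}_{\mathcal I})^\top$. By induction, after $t$ updates example $i$ holds $D(I-S)^tx_{\mathcal I}^{(i)}$, and the query holds $D(I-S)^tx_{\mathcal I}-Dx_{\mathcal I}$. For $b,t\le\gamma n$, (5) bounds the risk on the block by $2^{-t}\sum_{k\in\mathcal I}\lambda_k$.

*Part 1.* With kernel $\kappa_d$ and step size $1/n$, (1) performs (6) on $d$ singleton blocks at once. Take $t=\min(m,\lfloor\gamma n\rfloor)$ steps, and set the remaining step sizes to zero. The risk is at most $2^{-t}\operatorname{tr}\Sigma+\sum_{k>d}\lambda_k$, which proves the claim for large $d$.

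The remaining constructions share one allocation of effort. For $k\le N$, put $t_k=\lceil\alpha\log_2(2N/k)\rceil$. Then

$$\sum_{k\le N}t_k\le CN,\qquad\sum_{k\le N}2^{-t_k}\lambda_k+\sum_{k>N}\lambda_k\le CN^{1-\alpha}.\tag{7}$$

*Part 2.* Let $b=\lfloor\gamma n\rfloor$ and $N=b\lfloor chm\rfloor$. Split $\{1,\dots,N\}$ into consecutive blocks of length $b$. Give the block starting at $k$ exactly $t_k$ updates. The hypotheses imply $t_1\le\min(m/2,\gamma n)$. Since $t_k$ is nonincreasing, the total number of updates is at most $t_1+CN/b$, which is at most $hm$ for small $c$.

List the updates block by block, and fill an $h\times m$ table row by row. Rows are heads and columns are layers. No block has more than $m$ updates, so none appears twice in one layer. By (7), the risk is at most $CN^{1-\alpha}$.

### E.3 Unmasked Dot-Product Attention

Let $N=\lfloor chmn^2\rfloor$. Gather the first $N$ coordinates of all inputs and labels, together with a constant $1$. For frequency $k$, use $n_k=\lceil t_k/\gamma\rceil\le n$ examples to compute

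$$a=\frac1{n_k}\sum_{i\le n_k}(x_k^{(i)})^2,\qquad b=\frac1{n_k}\sum_{i\le n_k}x_k^{(i)}u_k^{(i)}.$$

Starting from $w=0$, repeat $w\leftarrow w+b-aw$ a total of $t_k$ times, and output $wx_k$. The error in this coordinate is $(1-a)^{t_k}\sqrt{\lambda_k}g_kx_k$. By (5) and (7), the total risk is at most $CN^{1-\alpha}$.

Altogether, this computation takes $O(N)$ products of affine functions of stored values, arranged in $O(\log(2N))$ rounds. Because $y$ has a constant coordinate, Lemma D.1 computes and stores the products of each round. The depth is at most

$$CN/(hn^2)+C\log(2N)\log(2n).$$

This is at most $m$ for small $c$ and large $C_0$.

### E.4 Attaining the Factor $\log m$

The extra factor comes from the large number of well-separated product tensors.

**Lemma E.1.** *Let $r\ge C$, $D\ge2$ and $1\le M\le c\,rD\log r$. Let $\Psi:(\mathbb R^D)^{\otimes r}\to\mathbb R^M$ be Gaussian. For each $v\in\mathbb R^M$ there is a product tensor $w$, measurable in $(v,\Psi)$, such that $\mathbb E\|v-\Psi w\|^2\le\|v\|^2/2$.*

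*Proof.* For $b$ in the unit ball of $\mathbb R^{D-1}$, put $\hat b=(1,b)/\sqrt{1+\|b\|^2}$. The inverse of this map is Lipschitz with an absolute constant. Hence

$$0\le\langle\hat b,\hat b'\rangle=1-\tfrac12\|\hat b-\hat b'\|^2\le e^{-c\|b-b'\|^2}.$$

Take a maximal $C$-separated set, in the Euclidean metric, in the product of $r$ such balls. Since $\omega_j^{1/j}\asymp j^{-1/2}$, comparing volumes shows that its size is at least

$$\frac{\omega_{D-1}^r}{C^{r(D-1)}\,\omega_{r(D-1)}}\ge(c\sqrt r)^{r(D-1)}.$$

For large $C$, the corresponding unit tensors $\hat b_1\otimes\dots\otimes\hat b_r$ are $1$-separated.

By rotation and scaling, assume $v=e_1$. Let $w_0$ maximize $(\Psi w_0)_1$ over these tensors. By Sudakov's inequality, the mean $\mu$ of the maximum satisfies $\mu^2\ge c\,rD\log r$. By the Gaussian Poincaré inequality, its variance is at most $1$. The other rows of $\Psi$ are independent of $w_0$. Thus $w=w_0/\mu$ satisfies $\mathbb E\|e_1-\Psi w\|^2\le M/\mu^2\le1/2$. ∎

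Let $r=\lceil m^{1/4}\rceil$ and $N=\lfloor chmn^2\log m\rfloor$. Starting from the constant $1$, we can build any prompt-dependent product of $r$ vectors in $\mathbb R^{th(n+1)^2}$ by $r$ applications of Lemma D.1. One further layer applies $\Psi$ and adds the result to an output register. Call this a *pass*. With the least $t$ allowed by Lemma E.1, a pass on $M$ coordinates uses at most

$$CM/(hn^2\log r)+Cr\log(2n)$$

layers.

The target coordinates $f_ku_k^{(1)}/f_k^{(1)}$ are measurable functions of the prompt. The scores in a pass may therefore depend on the current error. Split $\{1,\dots,N\}$ into dyadic blocks. On the block starting at $2^j$, run $t_{2^j}$ passes with independent maps $\Psi$, each approximating the current error on that block.

Each pass halves the expected squared error on its block. By (7), the risk averaged over the maps $\Psi$ is at most $CN^{1-\alpha}$. Some fixed choice of the maps does at least as well.

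There are $O(\log^2(2N))$ passes, and their sizes sum to at most $\sum_j2^jt_{2^j}\le CN$. The total depth is therefore at most

$$CN/(hn^2\log m)+Cm^{1/4}\log^3(2hmn).$$

This is at most $m$ for small $c$ and large $C_0$, which completes the proof of Theorem 3.3. ∎
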